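# THE MINIMAX COST OF ONE-DIMENSIONAL STOCHASTIC APPROXIMATION WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that an observation at a level $x\in[0,1]$ has a distribution $F_x$ with unknown mean $M(x)$ and variance at most $V$, and that the levels $X_1,X_2,\dots$ are to be steered towards a root of $M(x)=a$. The classical device is the recursion of Robbins and Monro [9],

$$X_{n+1}=X_n+a_n(a-Y_n). \tag{1}$$

Yamazoe [11] objected that (1) relies on the shape of $M$. He drew the levels from data-dependent densities instead, and proved that these concentrate on the roots for a class of functions that need not be monotone. He gave no rate, so the price of this robustness was left open. A way to measure it was supplied by Lai and Robbins [7]. For a regular $M$ with positive slope at its root, and independent identically distributed errors of variance $V$, their adaptive form of (1) gives $\sum_{t\le n}(M(X_t)-a)^2\sim V\log n$ with probability one. Accordingly we call

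$$R_n=E\sum_{t=1}^n\,(M(X_t)-a)^2 \tag{2}$$

the cost of a procedure.

In this paper we find the minimax cost, with its constant, when monotonicity is dropped. Let $V$ be known, and let $M$ range over a Hölder ball of any order $s>0$, subject only to $M(0)\le a\le M(1)$. Then

$$\inf\,\sup\,R_n\sim\frac Vs\,\log_2 n\cdot\log\log n. \tag{3}$$

The same formula holds for functions that change sign once, at $x_0$, and satisfy $|M(x)-a|\le L|x-x_0|^s$. For $s=1$ these are uniform versions of the sign and Lipschitz conditions in Theorem 1 of [11].

For the monotone members of either class the minimax cost has order $\log n$. Robustness therefore costs an iterated logarithm. We also find the transition: if $M-a$ is within a factor $K$ of a monotone function, then, as $n$ and $K$ tend to infinity, (3) holds with $\log\log\min(K,n)$ in place of $\log\log n$. A single procedure, which uses only $a$ and $V$, attains all these bounds. The lower bounds hold already for normal errors. Moreover, every procedure incurs the cost (3), along a subsequence, at one fixed function with a unique root.

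Our procedure is a bisection with backtracking, an idea from noisy search; see Feige, Raghavan, Peleg and Upfal [4] and Karp and Kleinberg [6]. Sequential sign tests were combined with bisection by Frazier, Henderson and Waeber [5] and by Yu, Banerjee and Ritov [12], who study the error in locating a unique crossing. The closest work is that of Vakili, Salgia and Zhao [10], whose walk on the dyadic tree we adopt. When $M$ is the derivative of a strongly convex function, they obtain regret $O(\log n\log\log n)$, against a lower bound of order $\log n$. Thus the order in (3) has appeared before as an upper bound for a particular method. What is new here is that no method can avoid it without monotonicity, together with the constant and its dependence on $s$ and $K$.

The right side of (3) is the product of $(2s)^{-1}\log_2n$, a number of bisections, and $2V\log\log n$, the price found by Farrell [3] for deciding one sign when the size of the mean is unknown. The difficulty in the lower bound is that a procedure need not bisect. It may probe very many levels, abandon most of them early, and use only those where $|M-a|$ has a convenient size. We let $|M-a|$ vary from cell to cell according to a truncated Pareto law whose index tends to zero. We then show that no procedure can buy a bit of information about the root for asymptotically less than Farrell's price.

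The procedure is defined in Section 2, the estimates are proved in Section 3, and the theorems are given in Section 4.

## 2. Notations and formulation

Let $\{F_x;\ 0\le x\le1\}$ be a measurable family of distributions with means $M(x)$ and variances at most $V$, where $V>0$ is known. A *procedure* chooses $X_t$ from the earlier levels and observations, possibly with randomization. Given these and $X_t$, the observation $Y_t$ has distribution $F_{X_t}$. We speak of *normal errors* when $F_x=N(M(x),V)$.

Let $s,L>0$ and $s_0=\lceil s\rceil-1$. We use two classes.

* $\mathcal H(s,L)$ consists of the functions with $M(0)\le a\le M(1)$ such that the derivatives of $M-a$ of orders $0,\dots,s_0$ are bounded in absolute value by $L$, and $|M^{(s_0)}(x)-M^{(s_0)}(y)|\le L|x-y|^{s-s_0}$. There may be any number of roots.
* $\mathcal Y(s,L)$ consists of the functions for which some $x_0\in[0,1]$ satisfies $(M(x)-a)(x-x_0)>0$ for $x\ne x_0$, and $|M(x)-a|\le L|x-x_0|^s$ for all $x$. No continuity is required away from $x_0$.

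We say that $M$ has *distortion at most* $K$ if $M(x)-a=c(x)M^0(x)$, with $M^0$ nondecreasing and $1\le c(x)\le K$. By convention $K=\infty$ imposes no restriction. For a class $\mathcal M$ put $R_n^*(\mathcal M,K)=\inf\sup R_n$. The supremum is over all families with $M\in\mathcal M$ of distortion at most $K$. The infimum is over all procedures, which may depend on $n$, $\mathcal M$ and $K$.

Replacing $Y_t$ by $(Y_t-a)/\sqrt V$ changes $L$ and divides the cost by $V$. So we take $a=0$ and $V=1$, except in the statements of the theorems and in the remarks.

Put $\rho(u)=\log(1+|u|)$, a subadditive function. Put $\psi(u)=u-u^2/6$ for $u\le3$ and $\psi(u)=3/2$ for $u\ge3$. Then $\psi$ is nondecreasing, and

$$u-u^2/6\le\psi(u)\le\min(u,3/2),\qquad e^{\psi(u)}\le1+u+u^2/3. \tag{4}$$

The last inequality comes from Delyon [2]. It holds because $\log(1+u+u^2/3)-u+u^2/6$ vanishes at $0$ and has derivative $u^3/(9+9u+3u^2)$. For integers $q\ge1$ and $j$ define

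$$w_{qj}=c\,q^{-3}(2+|j|/q)^{-1}\{\log(2+|j|/q)\}^{-3},$$

where $c$ is chosen so that $\sum_{q,j}w_{qj}\{1+\rho(j/q)\}=1$.

**The test.** The procedure keeps two numbers $k_-,k_+\ge0$, both initially $0$. They are guesses for $\log(1/|M|)$ at points where $M$ is negative and positive, respectively. A test at $x$ with threshold $r$ takes fresh observations $y_1,y_2,\dots$ at $x$. For each sign $\sigma$ and each $(q,j)$ with $k_\sigma+j/q\ge0$, put

$$\mu=e^{-k_\sigma-j/q},\qquad\lambda=q\mu,\qquad Z_m=\sum_{t=1}^m\{\psi(\lambda(\sigma y_t-\mu))-\lambda^2/3\}.$$

The test stops at the first $m$ for which some triple $(\sigma,q,j)$ satisfies

$$m\mu^2\ge1\quad\text{and}\quad Z_m\ge r-\log w_{qj}. \tag{5}$$

Ties are broken by a fixed order. The test declares the sign $\sigma$ and replaces $k_\sigma$ by $k_\sigma+j/q$. We call $g=\rho(j/q)$ its *jump*. A test that stops is *sound* if $\sigma M(x)>\mu$, and *false* otherwise. This is a test of power one in the manner of Robbins [8], with an influence function used as in Catoni [1].

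Tests are numbered in order of time, and the $i$th has threshold

$$r_i=5+\{(g_1+\dots+g_{i-1})/i\}^{1/2}. \tag{6}$$

**The walk.** Round $\nu$ starts from a closed dyadic interval $J_\nu$, with $J_1=[0,1]$. Test its left end and then its right end. If the declared signs are $(-,+)$, test the midpoint and *descend* to the half whose ends have been declared $(-,+)$. Otherwise move to the parent of $J_\nu$, or stay if $J_\nu=[0,1]$. An interval of length $2^{-d}$ is said to have depth $d$.

## 3. Lemmas

Lemmas 1–6 concern the procedure just defined, and Lemmas 7–9 prepare the lower bound.

**LEMMA 1.** *Conditionally on the past, a test at $x$ with threshold $r$ satisfies*

$$P(\text{false})\le2e^{-r},\qquad E(g;\ \text{false})\le2e^{-r}. \tag{7}$$

*If $M(x)\ne0$ has sign $\sigma$ and $\Delta=\min(|M(x)|,1)$, then for every integer $q\ge8$ its sample size $\tau$ satisfies*

$$\Big(\frac12-\frac2q-\frac{\Delta^2}6\Big)\Delta^2E\tau\le r+\Big(1+\frac1q\Big)\rho\Big(\log\frac1\Delta-k_\sigma\Big)+C_q, \tag{8}$$

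*where $C_q$ depends only on $q$.*

PROOF. For a triple with $\sigma M(x)\le\mu$ we have $\sigma y_t-\mu\le\sigma(y_t-M(x))$. Hence $e^{Z_m}$ is a supermartingale by (4), and this triple ever satisfies (5) with probability at most $e^{-r}w_{qj}$. Summation gives (7).

For (8), choose $j$ so that $\Delta e^{-1/q}\le\lambda\le\Delta$. Then $\mu\le1$, so the triple is admissible. Since $|j|/q\le|\log(1/\Delta)-k_\sigma|+\log q+1$,

$$-\log w_{qj}\le(1+1/q)\rho(\log(1/\Delta)-k_\sigma)+C_q.$$

Replace $\sigma y_t$ by $\sigma y_t-|M(x)|+\Delta$. This gives a random walk $Z'_m\le Z_m$. Its increments are at most $3/2$, and by (4) their mean is at least

$$\lambda(\Delta-\mu)-\frac{\lambda^2(1+\Delta^2)}6-\frac{\lambda^2}3
=\frac{\Delta^2}2-\frac{(\Delta-\lambda)^2}2-\frac{\lambda^2}q-\frac{\lambda^2\Delta^2}6
\ge\Delta^2\Big(\frac12-\frac2q-\frac{\Delta^2}6\Big).$$

Let $m_0=\lceil\mu^{-2}\rceil$, and let $\tau'\ge\tau$ be the first $m\ge m_0$ with $Z'_m\ge r-\log w_{qj}$. For $m\ge m_0$,

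$$Z'_{\min(\tau',m)}\le r-\log w_{qj}+3/2+(Z'_{m_0})^+.$$

Also $E(Z'_{m_0})^+\le\lambda(m_0\Delta+\sqrt{m_0})\le C_q$. Apply Wald's identity and let $m\to\infty$. ∎

Assume now that $M(0)\le0\le M(1)$. Put $\chi(x)=+$ if $x>0$ and $M(x)\ge0$, and $\chi(x)=-$ otherwise. A sound test declares $\chi(x)$. Call a dyadic interval $[u,v]$ *good* if $\chi(u)=-$ and $\chi(v)=+$, and *bad* otherwise.

Let $\Phi(J)$ be the number of good intervals minus the number of bad ones among the dyadic $J'$ with $J\subseteq J'\subsetneq[0,1]$. Write $\Phi_\nu=\Phi(J_\nu)$, with $\Phi_\nu=\infty$ if round $\nu$ never begins. A round is *faulty* if it contains a false test.

**LEMMA 2.** *Conditionally on the past at the start of round $\nu$, for all real $y$ and integers $m\ge0$,*

$$P(\Phi_{\nu+m}\le\Phi_\nu+y)\le e^y2^{-m}. \tag{9}$$

PROOF. A completed round that is not faulty either descends from a good interval to its good half, or leaves a bad interval for its parent. In both cases $\Phi$ increases by one. No round decreases $\Phi$ by more than one, and a round is faulty with conditional probability at most $6e^{-5}$. So the conditional mean of $\exp(\Phi_\nu-\Phi_{\nu+1})$ is at most $e^{-1}+6e^{-4}<1/2$. Iterate and use Markov's inequality. ∎

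In Lemmas 3–6, $M$ belongs to $\mathcal H(s,L)\cup\mathcal Y(s,L)$ and has distortion at most $K$, and $n$ is large. Constants $C$ depend only on $s$ and $L$, and constants $C_\eta$ also on $\eta$. Put

$$s'=\min(s,1),\qquad d_1=\Big\lceil\frac{\log_2(L\sqrt n)}{s'}\Big\rceil,\qquad T=2d_1,\qquad H=\tfrac12\log n,\qquad\Lambda=\rho(\min(\log K,H)).$$

Every good interval contains a root. If $\Phi(J)\ge d$, then $J$ lies in a good interval of depth at least $d$. Hence

$$|M|\le L2^{-ds'}\quad\text{on }J\quad\text{whenever }\Phi(J)\ge d. \tag{10}$$

We modify the run by ending it as soon as a single test has used $n$ observations without stopping, and call that test *aborted*. The modified run contains the first $n$ observations, and (7) and (9) remain valid for it. By (5), all its guesses lie in $[0,H]$. Define

$$\ell(x)=\min\{H,\log^+(1/|M(x)|)\}.$$

Let the $i$th test be made at $x_i$ and use $\tau_i\le n$ observations. Let $i'$ be the last earlier test with $\chi(x_{i'})=\chi(x_i)$; if there is none, read $\ell(x_{i'})$ as $0$. Put

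$$S_i=\rho(\ell(x_i)-k_{\chi(x_i)}),\qquad D_i=\rho(\ell(x_i)-\ell(x_{i'})),$$

where the guess is the one held before the test. If the test is sound, with new guess $k$, put $e_i=\rho(k-\ell(x_i))$; otherwise put $e_i=0$. Let $f_i$ indicate a false test. For an aborted test put $f_i=g_i=0$.

The quantities $S_i,D_i,e_i,g_i$ are at most $\rho(H)$, and $r_i\le5+\rho(H)^{1/2}$. We write $\langle S\rangle$ for the expected sum of the $S_i$ over the first $T$ rounds, and similarly for the other quantities. These rounds contain at most $3T$ tests. Finally, $E_i$ denotes expectation given the past before test $i$.

**LEMMA 3.** *For every $\eta>0$,*

$$E_ie_i\le\eta S_i+C_\eta r_i, \tag{11}$$

$$R_n\le(2+\eta)\langle S\rangle+C_\eta\{\langle r\rangle+\rho(H)\}. \tag{12}$$

PROOF. If $|M(x_i)|\le n^{-1/2}$, then $M(x_i)^2\tau_i\le1$, and by (5) the test cannot be sound. Otherwise $\ell(x_i)=\log(1/\Delta)$ in the notation of Lemma 1, and (8) gives $\Delta^2E_i\tau_i\le C(S_i+r_i)$. A sound test has $\tau_i^{-1/2}\le\mu\le\Delta$, so $e_i\le\frac12\log(\Delta^2\tau_i)$. Since $\log u=o(u)$, (11) follows.

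In both cases $E_iM(x_i)^2\tau_i\le C(S_i+r_i)\le C\rho(H)$. Taking $q$ large in (8), and using (10), we find a constant $d_\eta$ such that

$$E_iM(x_i)^2\tau_i\le(2+\eta)S_i+C_\eta r_i$$

in every round with $\Phi_\nu\ge d_\eta$. By (9), the expected number of other rounds is at most $2e^{d_\eta}$.

It remains to treat the rounds after the $T$th. Among the first $n$ observations, those made in rounds with $\Phi_\nu\ge d_1$ cost at most $1$ altogether, by (10). The expected number of rounds $\nu>T$ with $\Phi_\nu<d_1$ is at most $2e^{d_1}2^{-T}\le2$. This proves (12). ∎

**LEMMA 4.** *We have $D_i\le\Lambda+D'_i$, where $D'_i\ge0$ and $\langle D'\rangle\le CT$.*

PROOF. If $\log K\ge H$, take $D'_i=0$. Otherwise define $\ell_0$ from $M^0$ as $\ell$ was defined from $M$. Since $0\le\ell_0-\ell\le\log K$, we may take $D'_i=|\ell_0(x_i)-\ell_0(x_{i'})|$. Now $\chi$ is nondecreasing. So there is exactly one good interval $I_d=[u_d,v_d]$ at each depth, and these intervals are nested.

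Fix $y\in[0,H)$. Call a point with $\chi=+$ *near* if $\ell_0>y$ there, and *far* otherwise. Near points lie to the left of far points. Unless all dyadic points with $\chi=+$ are of one kind, there is a $d$ such that $v_d$ is far and $v_{d+1}$ is near.

Near points are then interior to $I_d$. None is tested before the walk first reaches $I_d$, at which time $\Phi=d$. From then on, a far point can be tested only when $J_\nu\not\subseteq I_{d+1}$, and hence only when $\Phi_\nu\le d$. By (9), the expected number of such rounds is at most $2$. So the successive tested points with $\chi=+$ change kind at most $1+2\cdot3\cdot2=13$ times in expectation.

Integrating over $y$, and allowing $H$ for the first such point, bounds their contribution to $\langle D'\rangle$ by $14H$. The points with $\chi=-$ are treated symmetrically. ∎

**LEMMA 5.** *We have $\langle S\rangle\le CT(1+\Lambda)$ and $\langle r\rangle\le CT(1+\Lambda)^{1/2}$.*

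PROOF. At any moment let $\xi_\sigma=\rho(k_\sigma-\ell(x))$, where $x$ is the last tested point with $\chi(x)=\sigma$, and $\ell(x)$ is read as $0$ if there is none. For test $i$ and $\sigma=\chi(x_i)$, subadditivity gives $S_i\le D_i+\xi_\sigma$. If the test stops, the new value of $\xi_++\xi_-$ is at most $\xi_{-\sigma}+e_i+f_i(S_i+g_i)$. Only the last test can be aborted. Telescoping over any block of consecutive tests therefore gives

$$\sum S_i\le\sum\{D_i+e_i+f_i(S_i+g_i)\}+2\rho(H). \tag{13}$$

Subadditivity also gives

$$|S_i-g_i|\le e_i\quad\text{for a sound test}. \tag{14}$$

Combining (13), (7), Lemma 4 and (11) with $\eta=1/4$, we obtain

$$\langle S\rangle\le C\{T(1+\Lambda)+\langle r\rangle\}.$$

By (14), (7) and (11), $\langle g\rangle$ obeys a bound of the same form. By (6) and Jensen's inequality,

$$\langle r\rangle\le15T+2(3T\langle g\rangle)^{1/2}\le CT(1+\Lambda)^{1/2}+C(T\langle r\rangle)^{1/2}.$$

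All terms are finite, so both assertions follow. ∎

**LEMMA 6.** *If $K=K_n\to\infty$, then uniformly over the families considered,*

$$\langle S\rangle\le(1+o(1))\,\Lambda\,\frac{\log_2n}{2s}.$$

PROOF. Here $\Lambda\to\infty$, so $\langle e\rangle=o(T\Lambda)$ by (11) and Lemma 5. Let $\nu_0$ be the first round at whose start the sum of the jumps is at least $3T\Lambda^{1/2}$. Among the first $T$ rounds, call those before $\nu_0$ *early* and the others *late*.

The early jumps sum to at most $3T\Lambda^{1/2}+3\rho(H)$. By (14) and (7), allowing for one aborted test,

$$(1-2e^{-5})\,E\sum_{\rm early}S_i\le3T\Lambda^{1/2}+4\rho(H)+\langle e\rangle=o(T\Lambda).$$

Late tests have $r_i\ge\Lambda^{1/4}$. Applying (13) to them, and using (7) and Lemma 5, we get

$$\langle S\rangle\le E\sum_{\rm late}D_i+o(T\Lambda). \tag{15}$$

For the same reason, the number $F$ of faulty late rounds satisfies $EF=o(T)$.

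We next bound the number $B$ of late rounds that do not descend. Let $W$ be the largest value of $\Phi_\nu-\Phi_{\nu'}$ over rounds $\nu\le\nu'\le T$ that begin. By (9), $P(W\ge w)\le2Te^{-w}$, so $EW=O(\log T)$.

Apart from one aborted round, a round that does not descend is either faulty or a departure from a bad interval to its parent. Match each such departure with the latest descent into that interval. If this descent is late, it is faulty, and this accounts for at most $F$ departures.

The remaining departures are from distinct bad intervals $J$ with $J_{\nu_0}\subseteq J\subsetneq J^*$. Here $J^*$ is the largest interval containing $J_{\nu_0}$ that is reached during the late rounds. All intervals in this range are left upwards in late rounds, so at most $F$ of them are good. The bad ones outnumber the good ones by $\Phi(J^*)-\Phi_{\nu_0}$. This is at most $W$, because $J^*$ was occupied at or before round $\nu_0$. Therefore

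$$B\le3F+W+1,\qquad EB=o(T).$$

Call a late round $\nu>\nu_0$ *regular* if rounds $\nu-1$ and $\nu$ both descend without fault, and the descent of round $\nu$ is not undone by the end of round $T$. At most $1+2F+3B$ late rounds are irregular. By Lemma 4 they contribute $o(T\Lambda)$ to (15).

In a regular round, the two ends are the most recently tested points of their signs, so their tests have $D_i=0$. For the midpoint, $D_i$ is $\rho$ of the difference of $\ell$ between the ends of the discarded half. The intervals of the regular rounds are strictly nested, and their discarded halves do not overlap.

Put $d_2=\lceil s^{-1}\log_2(L\sqrt n)\rceil$. By Lemma 4, the regular rounds of depth less than $d_2$ contribute at most $d_2\Lambda+CT$ in expectation. The others take place inside one good interval of depth at least $d_2$. On that interval $|M-\tilde M|\le n^{-1/2}$ for a polynomial $\tilde M$ of degree at most $s_0$: take a Taylor polynomial for $\mathcal H(s,L)$, and $0$ for $\mathcal Y(s,L)$.

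Define $\tilde\ell$ from $\tilde M$ as before. Then $|\ell-\tilde\ell|\le\log2$ on the interval. Since $|\tilde M|$ has at most $2s_0+1$ monotone pieces, $\tilde\ell$ has total variation at most $(2s_0+1)H$. These rounds therefore contribute at most $(2s_0+1)H+2T\log2=O(T)$. Altogether $\langle S\rangle\le d_2\Lambda+o(T\Lambda)$. ∎

We turn to the lower bound. The errors are now standard normal and the procedure is arbitrary. We write $\mathrm{KL}$ for Kullback–Leibler divergence, and use its convexity and the inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$.

Let $K_n\to\infty$, and put

$$\Gamma=\log\log\min(K_n,n),\qquad k_0=\lfloor e^\Gamma/\Gamma\rfloor,\qquad h=\Gamma^3/k_0,\qquad\varepsilon=n^{-1/2}\log n.$$

Let $z_k=2^k\varepsilon$, and let $\pi_k$, $0\le k\le2k_0$, be probabilities proportional to $e^{-hk}$. Put $N=\lfloor(z_{2k_0}\log n)^{-1/s}\rfloor$. Then

$$h\sim\Gamma^4e^{-\Gamma},\qquad4^{k_0}=\min(K_n,n)^{o(1)},\qquad\log N\sim\frac{\log n}{2s}. \tag{16}$$

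Fix an even $C^\infty$ function $\varphi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$ and vanishes on $[\frac23,\infty)$. Put $\varphi_i(x)=\varphi(Nx-i)$. Fix also a closed interval $I\subset(0,1)$ of positive length. Let $M_*$ be a bounded measurable function that vanishes on $I$, is nonpositive to its left and is nonnegative to its right.

Choose $\theta$ uniformly from $\{i:i/N\in I\}$. Independently, choose independent $A_0,\dots,A_N$ with $P(A_i=z_k)=\pi_k$. With $\sigma_i=\operatorname{sign}(i-\theta)$, so that $\sigma_\theta=0$, define

$$Q=\sum_{i=0}^N\sigma_iA_i\varphi_i,\qquad M=M_*+Q. \tag{17}$$

Let $\bar R_n$ be the cost averaged over this choice, and put

$$U_i=\sum_{t\le n}\varphi_i(X_t)^2,\qquad c_i=E(\sigma_i^2A_i^2U_i).$$

At each $x$ all nonzero terms of $M$ have the same sign. Hence

$$\sum_ic_i\le\bar R_n. \tag{18}$$

Large amplitudes need separate treatment. Write $A_i=A'_i+A''_i$, where $A'_i=A_i$ if $A_i\le z_{k_0}$, and $A'_i=\varepsilon$ otherwise. Then

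$$p_i:=P(A''_i\ne0\mid A'_i)\le e^{-hk_0}/h=\exp\{-(1+o(1))\Gamma^3\}. \tag{19}$$

**LEMMA 7.** *For every fixed $\gamma>0$, uniformly in $i$ and in the procedure,*

$$m_i:=E\{\sigma_i^2\min(A_i'^2U_i/\gamma,\,1)\}\le(1+o(1))\frac{c_i}{2\Gamma}.$$

PROOF. Condition on a value $\theta\ne i$ and on the other amplitudes, and write $U=U_i$. Let $P_z$ be the law of the data when $A_i=z$, allowing $z=0$. Put $c(z)=z^2E_zU$. Under $P_z$ we have $\log(dP_z/dP_0)=B+z^2U/2$, where $B$ is the final value of a martingale with $E_zB=0$ and $E_zB^2=c(z)$.

Fix $\eta\in(0,1/2)$ and put $b=(2-4\eta)\Gamma$. On the event $\{z^2U\le b,\ B\le\eta b\}$ the likelihood ratio is at most $e^{(1-4\eta^2)\Gamma}$. The inequalities of Markov and Chebyshev thus give

$$E_z\min(z^2U/\gamma,1)\le c(z)\Big(\frac1b+\frac1{\eta^2b^2}\Big)+\frac{e^{(1-4\eta^2)\Gamma}}\gamma E_0(z^2U;\ z^2U\le b). \tag{20}$$

We claim that for large $n$ and every $U\ge0$,

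$$\sum_{k\le k_0}\pi_kz_k^2U\,1\{z_k^2U\le b\}\le4hb\sum_{k\le2k_0}\pi_k\min(z_k^2U,1). \tag{21}$$

If the left side is nonzero, let $j$ be the largest index contributing to it. The numbers $\pi_kz_k^2$ increase with ratio $4e^{-h}\ge2$, so the left side is at most $2b\pi_j\min(z_j^2U,1)$. Since $j\le k_0$,

$$\sum_{k\ge j}\pi_k\ge\pi_j(1-e^{-hk_0})/h\ge\pi_j/(2h).$$

This proves (21).

Next, $dP_0\le2\,dP_z+2(\sqrt{dP_z}-\sqrt{dP_0})^2$ and $\mathrm{KL}(P_z\|P_0)=c(z)/2$. Hence

$$E_0\min(z^2U,1)\le3c(z).$$

For $k>k_0$ we simply use $A_i'^2\le4^{-k_0}A_i^2$. Averaging (20) over $k\le k_0$, applying (21), and removing the conditioning, we obtain

$$m_i\le c_i\Big\{\frac1b+\frac1{\eta^2b^2}+\frac{12hb\,e^{(1-4\eta^2)\Gamma}+4^{-k_0}}\gamma\Big\}.$$

By (16) the expression in braces is $(1+o(1))/b$. Since $\eta$ is arbitrary, the lemma follows. ∎

The next lemma will show that the rare components $A''_i$ supply little information for their cost.

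**LEMMA 8.** *Let $P_0,P_+,P_-$ be equivalent probability measures with $\mathrm{KL}(P_+\|P_0)\le c$ and $\mathrm{KL}(P_+\|P_-)\le4c$. For $0<p\le e^{-4}$ and $0<u\le1/2$,*

$$\mathrm{KL}\big((1-p)P_0+pP_+\,\big\|\,(1-2up)P_0+upP_++upP_-\big)\le pc\Big\{8\sqrt p+\frac{4\log(1/u)}{\log(1/p)}+54u\Big\}.$$

PROOF. The function $\kappa(x,y)=x\log(x/y)-x+y$ is convex and homogeneous, hence subadditive. Also $\kappa(x,y)\le(x-y)^2/y$. Put $\zeta_\pm=dP_\pm/dP_0$. The divergence to be bounded is at most the $P_0$-mean of

$$\kappa\big(\tfrac12+p(\zeta_+-1),\ \tfrac12+up(\zeta_+-1)\big)+\kappa\big(\tfrac12,\ \tfrac12+up(\zeta_--1)\big). \tag{22}$$

Suppose that $\zeta_+\le p^{-1/2}$. Since $\kappa(x,1)\ge(x-1)^2/\{2\max(x,1)\}$, the first term is at most

$$4p^2(\zeta_+-1)^2\le8p^{3/2}\kappa(\zeta_+,1).$$

If $\zeta_+>p^{-1/2}$, subadditivity bounds it by $p(\zeta_+-1)\log(1/u)$, while $\kappa(\zeta_+,1)\ge\frac14(\zeta_+-1)\log(1/p)$. As $E_0\kappa(\zeta_+,1)\le c$, these two cases give the first two terms of the assertion.

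The second term of (22) is at most $up(\zeta_--1)^2$ when $\zeta_-\le2$, and at most $up(\zeta_--1)$ otherwise. In both cases it is at most $6up(\sqrt{\zeta_-}-1)^2$. The triangle inequality for the Hellinger distance gives

$$E_0(\sqrt{\zeta_-}-1)^2\le(2\sqrt c+\sqrt c)^2=9c,$$

which yields the last term. ∎

**LEMMA 9.** *Uniformly over all procedures, $\bar R_n\ge(1-o(1))\,s^{-1}\Gamma\log_2n$.*

PROOF. We first enlarge the data. Represent $Y_t-M_*(X_t)$ as the sum of four observations with independent $N(0,1/4)$ errors. Their means are the sums of $\sigma_iA'_i\varphi_i(X_t)$ over even and over odd $i$, and the two corresponding sums with $A''_i$. The procedure still uses only $Y_t$, so the laws of the levels are unchanged.

Let $\mathcal I$ be the mutual information between $\theta$ and the enlarged data, given $A'=(A'_i)$. We bound $\mathcal I$ from both sides.

We may assume that $\bar R_n\le s^{-1}\Gamma\log_2n$. Choose one of $X_1,\dots,X_n$ uniformly at random, and estimate $\theta$ by the integer nearest to $N$ times that level. If the estimate is wrong, then $|M|\ge\varepsilon$ at the chosen level. The error probability is therefore at most $\bar R_n/(n\varepsilon^2)=o(1)$. Since $\theta$ is independent of $A'$, Fano's inequality gives

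$$\mathcal I\ge(1-o(1))\log N. \tag{23}$$

For the other direction, let $Y'_{it}$ and $Y''_{it}$ be the two of the four observations that belong to the parity of $i$. Put

$$\mathcal L'_i(y)=\exp\Big\{4y\sum_t\varphi_i(X_t)Y'_{it}-2y^2U_i\Big\},$$

and define $\mathcal L''_i$ similarly. Functions $\varphi_i$ of the same parity have disjoint supports. Hence, for arbitrary coefficients $y'_i,y''_i$ in place of $\sigma_iA'_i,\sigma_iA''_i$, the enlarged data have density $\prod_i\mathcal L'_i(y'_i)\mathcal L''_i(y''_i)$ with respect to their law when all coefficients vanish.

Let $\zeta_{i\pm}$ be the average of $\mathcal L''_i(\pm y)$ as $y$ follows the law of $A''_i$ given $A''_i\ne0$. Given $\theta$ and $A'$, the density of the data is $\prod_i\alpha_i\omega_i$, where

$$\alpha_i=\mathcal L'_i(\sigma_iA'_i),\qquad\omega_i=1-p_i+p_i\zeta_{i\sigma_i}\quad(i\ne\theta),\qquad\omega_\theta=1.$$

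Fix $\beta,\gamma\in(0,1)$, let $u=\Gamma^{-2}$, and put

$$\bar\alpha_i=\beta+\frac{1-\beta}2\{\mathcal L'_i(A'_i)+\mathcal L'_i(-A'_i)\},\qquad\bar\omega_i=1-2up_i+up_i(\zeta_{i+}+\zeta_{i-}).$$

The product $\prod_i\bar\alpha_i\bar\omega_i$ is a mixture over independent coefficients. It is thus a probability density, and it does not involve $\theta$. Consequently

$$\mathcal I\le E\sum_i\log(\alpha_i/\bar\alpha_i)+E\sum_i\log(\omega_i/\bar\omega_i). \tag{24}$$

The two terms with $i=\theta$ add up to at most $\log(2/\beta)$.

Consider a term of the first sum with $i\ne\theta$. Put $G=A_i'^2U_i$. Then $\log\alpha_i=2G+4B$, where $B$ is the final value of a martingale with predictable variation $G/4$. Jensen's inequality gives $\log\bar\alpha_i\ge-2G$. Therefore

$$\log(\alpha_i/\bar\alpha_i)\le\min\Big\{\log\frac2{1-\beta},\ 4G+4B\Big\}.$$

We use the first bound on $\{G>\gamma\}$ and the second on $\{G\le\gamma\}$. Set $G=B=0$ when $\theta=i$. Then $P(G>\gamma)\le m_i$ and $E\min(G,\gamma)=\gamma m_i$.

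Stop the martingale just before the step at which the partial sum defining $G$ would exceed $\gamma$. This is a stopping rule, because each level is chosen before its observation. The stopped value $B^\circ$ satisfies $EB^\circ=0$ and $E(B^\circ)^2\le\gamma m_i/4$. So

$$E(B;\ G\le\gamma)=-E(B^\circ;\ G>\gamma)\le\tfrac12\sqrt\gamma\,m_i.$$

The term therefore contributes at most $\{\log(2/(1-\beta))+6\sqrt\gamma\}\,m_i$.

For a term of the second sum with $i\ne\theta$, condition on $\theta$, $A'$ and the $A''_j$ with $j\ne i$. By symmetry take $\sigma_i=+1$. The term vanishes if $p_i=0$. Otherwise its conditional mean is the divergence in Lemma 8, where $P_0$ corresponds to $A''_i=0$ and $dP_\pm=\zeta_{i\pm}dP_0$.

The law with coefficient $y$ has divergences $2y^2E_yU_i$ and $8y^2E_yU_i$ from the laws with coefficients $0$ and $-y$, respectively. By convexity, Lemma 8 applies with $p_ic$ equal to twice the conditional mean of $A_i''^2U_i$. By (19), the term contributes $O(\Gamma^{-2})c_i$.

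Insert these bounds in (24), and use Lemma 7 and (18). We get

$$\mathcal I\le\log\frac2\beta+\Big\{\log\frac2{1-\beta}+6\sqrt\gamma+o(1)\Big\}\frac{\bar R_n}{2\Gamma}.$$

Compare this with (23) and (16), and let $\beta$ and $\gamma$ tend to zero. ∎

## 4. Main theorems

**THEOREM 1.** *Let the variances be at most $V$, and let $M(0)\le a\le M(1)$. The procedure of Section 2, which uses only $a$ and $V$, has the following properties for all $s,L>0$.*

(i) *The levels $X_n$ converge with probability one. If $M$ is continuous or belongs to $\mathcal Y(s,L)$, their limit is a root of $M(x)=a$.*

(ii) *There are $C$ and $n_0$, depending only on $s,L,V$, such that*

$$R_n\le C\log n\,\{1+\log(1+\log\min(K,n))\}$$

*whenever $n\ge n_0$, $1\le K\le\infty$, and $M\in\mathcal H(s,L)\cup\mathcal Y(s,L)$ has distortion at most $K$.*

(iii) *If $K_n\to\infty$, the value $\infty$ being allowed, then uniformly over such families with distortion at most $K_n$,*

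$$R_n\le\Big(\frac Vs+o(1)\Big)\log_2n\cdot\log\log\min(K_n,n).$$

PROOF. If a test never stops, the levels are eventually constant, and by (8) their value is almost surely a root. Otherwise $\Phi_\nu\to\infty$ by (9) and the Borel–Cantelli lemma, so the depth of $J_\nu$ tends to infinity. The walk moves only between neighbours in the tree. Hence, for each $d$, it eventually stays inside one interval of depth $d$, and the levels converge. Once $\Phi_\nu>d$, that interval contains a good interval, and so contains a root under either hypothesis of (i). The set of roots is closed, which proves (i).

Part (ii) follows from Lemmas 3 and 5. For (iii) use Lemma 6 as well, noting that $\langle r\rangle=o(T\Lambda)$ and $\Lambda\sim\log\log\min(K_n,n)$. ∎

**THEOREM 2.** *Let $s,L>0$, and let $\mathcal M$ be $\mathcal H(s,L)$, $\mathcal Y(s,L)$ or their intersection. If $K_n\to\infty$, the value $\infty$ being allowed, then*

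$$R_n^*(\mathcal M,K_n)\sim\frac Vs\,\log_2n\cdot\log\log\min(K_n,n). \tag{25}$$

*In particular, (3) holds. For fixed $K\in[1,\infty)$,*

$$\Big(\frac Vs-o(1)\Big)\log n\le R_n^*(\mathcal M,K)=O(\log n). \tag{26}$$

*Both statements remain true if the errors are known to be normal.*

PROOF. The upper bounds are contained in Theorem 1. For the lower bound in (25), apply Lemma 9 with $M_*=0$ and $I=[\frac13,\frac23]$. We have to place the functions $Q$ in the class.

At most two of the $\varphi_i$ are nonzero at any point, so $|Q^{(j)}|\le Cz_{2k_0}N^j$ for $j\le s_0+1$. Also $z_{2k_0}N^s\le1/\log n$, and $Q$ vanishes within distance $1/(3N)$ of $\theta/N$. Hence

$$Q\in\mathcal H\Big(s,\frac C{\log n}\Big),\qquad|Q(x)|\le\frac C{\log n}|x-x_0|^s\quad\text{if }\Big|x_0-\frac\theta N\Big|\le\frac1{6N}. \tag{27}$$

Take $x_0=\theta/N$. The function

$$Q^0(x)=\varepsilon\operatorname{sign}(x-x_0)\,\varphi\big((1-N|x-x_0|)^+\big)$$

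is smooth and nondecreasing, has the sign of $Q$, and satisfies $|Q^0|\le|Q|\le2\cdot4^{k_0}|Q^0|$. By (16), $Q$ has distortion at most $K_n$ for large $n$.

Add $\delta\operatorname{sign}(x-x_0)e^{-1/|x-x_0|}$ to both $Q$ and $Q^0$. This preserves the bound on the distortion, and for small $\delta>0$ the new functions belong to $\mathcal H(s,L)\cap\mathcal Y(s,L)$. For normal errors and fixed $n$, the cost of any procedure is continuous in $M$ for the uniform norm, because the laws of the data under $M$ and $M'$ have divergence at most $n\|M-M'\|_\infty^2/2$. Letting $\delta\to0$ proves (25).

For (26), use the monotone functions $Q^0$, with $N=\lfloor(\varepsilon\log n)^{-1/s}\rfloor$ and $\theta$ uniform as before. They too satisfy (27). Comparison with the law under $M\equiv0$ shows that the information about $\theta$ is at most half the average cost. If that cost is at most $s^{-1}\log n$, the argument for (23) shows that the information is at least $(1-o(1))(\log n)/(2s)$. The same perturbation finishes the proof. ∎

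The least favourable functions above change with $n$. The next theorem shows that the iterated logarithm also occurs at a fixed function.

**THEOREM 3.** *Let the errors be normal. For every procedure and all $s,L>0$ there is a function $M\in\mathcal H(s,L)\cap\mathcal Y(s,L)$, with $\inf_{|x-x_0|>\delta}|M(x)-a|>0$ for every $\delta>0$, such that*

$$\limsup_{n\to\infty}\frac{R_n}{\log_2n\cdot\log\log n}\ge\frac Vs.$$

PROOF. We construct sums $M_j=Q_1+\dots+Q_j$ and nested closed intervals $I_j$, such that $M_j$ vanishes on $I_j$, is nonpositive to its left and is nonnegative to its right. Start with $M_0=0$ and $I_0=[\frac13,\frac23]$.

At stage $j$, apply Lemma 9 with $K_n=\infty$, with $M_*=M_{j-1}$, and with $I$ the middle third of $I_{j-1}$. For every sufficiently large $n_j$, some realization $Q_j$ of (17) gives, at $M_j$,

$$R_{n_j}>(1-1/j)\,s^{-1}\log_2n_j\cdot\log\log n_j. \tag{28}$$

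Let $I_j$ be the interval of radius $1/(6N)$ about $\theta/N$. By continuity of the cost, (28) persists within some uniform distance $\delta_j>0$ of $M_j$.

Choose $n_j>n_{j-1}$ so large that $I_j\subset I_{j-1}$, that the constant $C/\log n_j$ in (27) is at most $2^{-j}L$, and that $\|Q_j\|_\infty\le2^{-j}\delta_i$ for all $i<j$. Then $M=\sum_jQ_j$ satisfies (28) for every $j$.

Let $x_0$ be the common point of the $I_j$. Summing (27) gives the bounds required by both classes. Each $Q_j$ satisfies $Q_j(x)(x-x_0)\ge0$, and $|Q_j|$ is bounded away from zero outside a neighbourhood of $x_0$ that shrinks to $x_0$ as $j\to\infty$. This gives the strict sign condition and the positive infimum. ∎

*Remark 1.* For $s\ge1$, the function in Theorem 3 satisfies all the conditions on $M$ in Theorem 1 of [11]. So no procedure can guarantee cost $O(\log n)$ under those conditions, even with a constant that depends on $M$.

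*Remark 2.* If $M(x_0)=a$ and $0<A\le(M(x)-a)/(x-x_0)\le B$ for $x\ne x_0$, then $M\in\mathcal Y(1,B)$ and $M$ has distortion at most $B/A$. By Theorem 1, for fixed $B$ the coefficient of $\log n$ in the cost grows at most like $\log\log(B/A)$ as $A\to0$. Neither $A$ nor $B$ need be known.

*Remark 3.* For bounded $K$ we have determined the order of the minimax cost, but not its constant. Nor do we claim that our procedure attains the constant of Lai and Robbins at a root with positive slope.
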